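# Standard errors of random least squares in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boot and Nibbering (2017) construct confidence intervals in high-dimensional regression from three diagonally scaled approximate inverses: the Moore-Penrose pseudoinverse, ridge regression, and least squares averaged over Gaussian projections of dimension $k$. The last gives the shortest intervals in their experiments. We ask where its standard errors lie on the ridge path. For every regressor matrix and every coefficient, they lie between those of ridge regression with $k-1$ and with $k+3$ effective degrees of freedom. Neither constant can be improved. The worst-case bias satisfies the same bounds in reverse order. The result is exact in finite samples and places no condition on the spectrum. It implies that regularization never lengthens the pseudoinverse intervals when each method uses its own scaling, which Boot and Nibbering observed numerically.

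*Keywords:* high-dimensional regression, standard errors, random projection, ridge regression, effective degrees of freedom

## 1 Introduction

When a regression has more variables than observations, confidence intervals are usually obtained by correcting an initial estimator with an approximate inverse of the regressor matrix (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). This inverse determines both the length of the intervals and their sensitivity to errors in the initial estimator.

Boot and Nibbering (2017) propose the Moore-Penrose pseudoinverse, a ridge inverse, and random least squares. Each is rescaled so that its product with the regressor matrix has a unit diagonal. Their Theorem 3 shows that regularization lowers the variance if all methods share one scaling matrix. In practice each method has its own, and for that case they report the same ordering without a proof. They also find that random least squares gives smaller standard errors than ridge regression in all their simulations.

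This paper asks how much ridge regularization a projection of dimension $k$ is worth. Write $\mathrm{se}_j^{\mathrm{RID}}(d)$ for the standard error of coefficient $j$ under ridge regression with $d$ effective degrees of freedom. We prove that, for every regressor matrix,

$$\mathrm{se}_j^{\mathrm{RID}}(k-1)\;\le\;\mathrm{se}_j^{\mathrm{RLS}}(k)\;\le\;\mathrm{se}_j^{\mathrm{RID}}(k+3),\qquad j=1,\dots,p,$$

and that the constants $-1$ and $+3$ are optimal. Thus a single ridge penalty gives intervals at least as short as random least squares for all coefficients at once. Adding four degrees of freedom reverses the comparison for all of them.

A resemblance between the two methods is well known. Marzetta et al. (2011) and Thanei et al. (2017) show that averaging over projections shrinks along the principal components. LeJeune et al. (2024) prove an asymptotic equivalence with a ridge inverse. Dereziński et al. (2020) and Dereziński and Rebrova (2024) give finite-sample ridge approximations of the expected residual projection and the expected projection. Their results cover sub-Gaussian projections, have relative error $O(r^{-1/2})$ in the stable rank $r$, and require $k$ to be below $r$.

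Such approximations do not order the standard errors. After diagonal scaling only the ratios of the shrinkage factors matter, and these must be compared even for arbitrarily close eigenvalues. The distinction affects the answer: we show that the factors themselves are bounded by ridge regression with $k+1$ degrees of freedom, while the corresponding bound for standard errors is false. Our proof combines an exact average over rotations of two principal directions with Gaussian integration by parts in the manner of Haff (1979).

Section 2 defines the estimators and Section 3 states the results. Section 4 applies them to the simulations of Boot and Nibbering and to the bias of the pseudoinverse. Section 5 concludes.

**Notation** We write $e_j$ for the $j$-th unit vector and $x_j$ for the $j$-th column of $X$. The index $j$ refers to coefficients, and $i,l$ refer to eigenvalues.

## 2 High-dimensional linear regression

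The model is $y=X\beta+\varepsilon$, with $X$ of size $n\times p$, $p>n$, and $\varepsilon\sim N(0,\sigma^2I_n)$.

### 2.1 Standard error and bias

For a $p\times n$ matrix $M$ and an initial estimator $\hat\beta^{\mathrm{init}}$, the corrected estimator $\hat\beta^c=My-(MX-I_p)\hat\beta^{\mathrm{init}}$ satisfies

$$\hat\beta^c-\beta=(MX-I_p)(\beta-\hat\beta^{\mathrm{init}})+M\varepsilon .$$

We measure the two terms by

$$b_j=\|e_j'(MX-I_p)\|_2,\qquad \Omega_{jj}=n\,(MM')_{jj}.$$

The standard error is $\mathrm{se}_j=\sigma\sqrt{\Omega_{jj}/n}$. The number $b_j$ is the largest bias that an initial error of unit Euclidean length can cause in coordinate $j$. Throughout, $M=D\tilde M$, where $D$ is the diagonal matrix that makes $(MX)_{jj}=1$ for the method in question.

### 2.2 Three approximate inverses

Write $X=V\Lambda^{1/2}U'$, where $V$ is orthogonal, $U$ is $p\times n$ with orthonormal columns, and $\Lambda$ has diagonal $\lambda_1\ge\dots\ge\lambda_n>0$. All three methods have the form $\tilde M=U\,\mathrm{diag}(f_i\lambda_i^{-1/2})V'$ for a positive vector $f$, which we call the filter. With $w_i=U_{ji}^2$,

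$$\Omega_{jj}(f)=n\,\frac{\sum_i w_if_i^2/\lambda_i}{(\sum_i w_if_i)^2},\qquad 1+b_j(f)^2=\frac{\sum_i w_if_i^2}{(\sum_i w_if_i)^2}. \tag{1}$$

**Moore-Penrose pseudoinverse** Here $\tilde M=X'(XX')^{-1}$ and the filter is constant.

**Ridge regression** Here $\tilde M=(X'X+\gamma I_p)^{-1}X'$. The filter and the effective degrees of freedom are

$$\rho_i(\gamma)=\frac{\lambda_i}{\lambda_i+\gamma},\qquad \mathrm{df}(\gamma)=\sum_{i=1}^n\rho_i(\gamma).$$

For real $0<d<n$, let $\gamma(d)$ solve $\mathrm{df}(\gamma)=d$, and write $\Omega^{\mathrm{RID}}_{jj}(d)$ and $b_j^{\mathrm{RID}}(d)$ for the resulting values in (1). For $d\ge n$ we set $\gamma(d)=0$, which gives the pseudoinverse. For $d=0$ we set $\gamma(0)=\infty$ and use the limiting filter $(\lambda_i)$, which gives marginal regression.

**Random least squares** Here $\tilde M=\mathrm E[R(R'X'XR)^{-1}R']X'$, where $R$ is $p\times k$ with independent standard normal entries. The matrix $G=U'R$ is standard normal, and $R-UG$ is centered and independent of $G$. Changing the signs of the rows of $G$ shows that the projection

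$$P=\Lambda^{1/2}G(G'\Lambda G)^{-1}G'\Lambda^{1/2} \tag{2}$$

has a diagonal mean. The filter is therefore $f_i=\mathrm E P_{ii}$, and $\sum_i f_i=k$. From here on, $f$ denotes this filter.

## 3 Theoretical results

Appendix A contains preliminary lemmas, and Appendix B contains the proofs for this section.

### 3.1 Assumptions

**A1.** *The matrix $X$ is fixed, has rank $n$, and has no zero column.*

**A2.** *The projection dimension satisfies $1\le k\le n-1$.*

These assumptions ensure that the estimators exist and that $0<f_i<1$. They are maintained throughout.

### 3.2 The penalties implied by random least squares

Boot and Nibbering note that random least squares applies a different ridge penalty to each eigenvalue. Define these penalties by $f_i=\rho_i(\gamma_i)$.

**Lemma 1.** *For every $i$, $\;k-f_i\le \mathrm{df}(\gamma_i)\le k+1-f_i$. In particular, $\gamma(k+1)\le\gamma_i\le\gamma(k-1)$.*

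The quantities in (1) do not change when the filter is multiplied by a constant. The relevant penalty is therefore the one that reproduces a ratio $f_i/f_l$. For $\lambda_i\ne\lambda_l$, solving $f_i/f_l=\rho_i(\gamma)/\rho_l(\gamma)$ gives

$$\gamma_{il}=\frac{f_i-f_l}{f_l/\lambda_l-f_i/\lambda_i}.$$

**Lemma 2.** *If $\lambda_i\neq\lambda_l$, then $\gamma_{il}$ is well defined and $\gamma_{il}\le\min(\gamma_i,\gamma_l)\le\gamma(k-1)$.*

The opposite bound is the main step of the paper.

**Lemma 3.** *If $\lambda_i\neq\lambda_l$, then $\gamma_{il}\ge\gamma(k+3)$.*

### 3.3 Ordering of standard errors and bias

**Theorem 1.** *For every $j=1,\dots,p$,*

$$\Omega_{jj}^{\mathrm{RID}}(k-1)\le\Omega_{jj}^{\mathrm{RLS}}(k)\le\Omega_{jj}^{\mathrm{RID}}(k+3),$$

$$b_j^{\mathrm{RID}}(k+3)\le b_j^{\mathrm{RLS}}(k)\le b_j^{\mathrm{RID}}(k-1).$$

*Moreover, $\Omega_{jj}^{\mathrm{RID}}(d)$ is nondecreasing in $d$, and $b_j^{\mathrm{RID}}(d)$ is nonincreasing in $d$.*

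The $j$-th row of the scaled ridge inverse minimizes $\|X'm\|_2^2+\gamma\|m\|_2^2$ subject to $m'x_j=1$; see Battey and Reid (2023) for a closely related criterion. Ridge regression therefore traces the efficient frontier between $\Omega_{jj}$ and $b_j$. Theorem 1 places random least squares in the rectangle spanned by two points of this frontier, with the same two penalties for all coefficients.

**Theorem 2.** *Let $0<\delta<1$.*

*(i) For every $k\ge4$ there is an $X$ with $\Omega_{11}^{\mathrm{RLS}}(k)<\Omega_{11}^{\mathrm{RID}}(k-1+\delta)$.*

*(ii) For every $k\ge1$ there is an $X$ with $\Omega_{11}^{\mathrm{RLS}}(k)>\Omega_{11}^{\mathrm{RID}}(k+3-\delta)$.*

Part (i) of the next result is the ordering that Boot and Nibbering observe after their Theorem 3.

**Corollary 1.** *For every $j$, with each method using its own diagonal scaling:*

*(i) $\Omega_{jj}^{\mathrm{RLS}}(k)\le\Omega_{jj}^{\mathrm{MPI}}$, and $\Omega_{jj}^{\mathrm{RID}}(d)\le\Omega_{jj}^{\mathrm{MPI}}$ for all $d$.*

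*(ii) $\Omega_{jj}^{\mathrm{RLS}}(k)\le\Omega_{jj}^{\mathrm{RLS}}(k')$ whenever $k+4\le k'\le n-1$.*

*(iii) With $\kappa=\lambda_1/\lambda_n$,*

$$e^{-(\kappa-1)/n}\le\frac{\mathrm{se}_j^{\mathrm{RLS}}(k)}{\mathrm{se}_j^{\mathrm{RID}}(k)}\le e^{3(\kappa-1)/n}.$$

## 4 Applications

### 4.1 The ranking in Monte Carlo experiments

Boot and Nibbering use $n=100$, $p=200$, $k=90$ and $\gamma=1$. Since $\mathrm{df}(1)\ge n-\mathrm{tr}(XX')^{-1}$, their ridge inverse has at least $93=k+3$ degrees of freedom whenever $\mathrm{tr}(XX')^{-1}\le7$. In their equicorrelated design the population eigenvalues are at least $0.2$, so the mean of this trace is at most $5n/(p-n-1)<5.1$.

On every draw with trace at most $7$, Theorem 1 forces

$$\mathrm{se}_j^{\mathrm{RLS}}\le\mathrm{se}_j^{\mathrm{RID}}\le\mathrm{se}_j^{\mathrm{MPI}}$$

for all 200 coefficients, up to the error from averaging finitely many projections. This is the ranking they report. It reflects the tuning, since ridge regression with 89 degrees of freedom would reverse the first inequality on every draw.

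### 4.2 Bias of the pseudoinverse under correlated regressors

Let $X$ have independent $N(0,\Sigma)$ rows with $\Sigma$ positive definite, and put $\Pi=X'(XX')^{-1}X$. In the eigenbasis of $\Sigma$, this is the projection (2), with $(p,n)$ in the roles of $(n,k)$.

Suppose the first two regressors have unit variance and correlation $r\in(0,1)$, and are uncorrelated with the others. Then $(e_1\pm e_2)/\sqrt2$ are eigenvectors with eigenvalues $1\pm r$. Applying Lemmas 2 and 3 to the corresponding factors $f_\pm$ gives

$$\frac{\mathrm E\,\Pi_{12}}{\mathrm E\,\Pi_{11}}=\frac{f_+-f_-}{f_++f_-}=\frac{r\gamma}{1-r^2+\gamma}\quad\text{for some }\gamma\ge 0\text{ with }\; n-1\le\mathrm{tr}\,\Sigma(\Sigma+\gamma I_p)^{-1}\le n+3 .$$

Let $p=2n$ and let $\Sigma$ consist of $n$ such blocks. Then $\mathrm E\,\Pi_{11}=1/2$ and $\gamma\to\sqrt{1-r^2}$, so the ratio tends to $r/(1+\sqrt{1-r^2})>0$. As $\Pi$ is bounded, $(M^{\mathrm{MPI}}X)_{12}=\Pi_{12}/\Pi_{11}$ cannot tend to zero in probability.

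This design meets the assumptions of Boot and Nibbering's Lemma 1, which asserts that this entry is of order $\sqrt{\log p/n}$. That lemma therefore needs a further restriction on $\Sigma$. Our results do not use it, and they make no claim about coverage.

## 5 Conclusion

Random least squares of dimension $k$ lies between ridge regression with $k-1$ and $k+3$ degrees of freedom, in both standard error and worst-case bias. The bounds hold for every design and cannot be tightened. They imply that no standard error falls when $k$ increases by at least four. We have not proved this for increases of one, two or three.

## References

Battey, H. S. and Reid, N. (2023). On inference in high-dimensional regression. *Journal of the Royal Statistical Society: Series B*, 85(1).

Boot, T. and Nibbering, D. (2017). Inference in high-dimensional linear regression models. Tinbergen Institute Discussion Paper 2017-032/III.

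Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. *Advances in Neural Information Processing Systems*, 33. Corrected version: arXiv:2006.10653.

Dereziński, M. and Rebrova, E. (2024). Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM Journal on Mathematics of Data Science*, 6(1).

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis*, 9(4).

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15(1).

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G., and Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 6(1).

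Marzetta, T. L., Tucci, G. H., and Simon, S. H. (2011). A random matrix-theoretic approach to handling singular covariance estimates. *IEEE Transactions on Information Theory*, 57(9).

Thanei, G.-A., Heinze, C., and Meinshausen, N. (2017). Random projections for large-scale regression. arXiv:1701.05325.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42(3).

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, 76(1).

## A Preliminary lemmas

We use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance.

### A.1 Comparing filters

Call a filter $s$ *regular* if $s_i$ is a nondecreasing function of $\lambda_i$ and $s_i/\lambda_i$ is a nonincreasing function of $\lambda_i$.

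**Lemma 4.** *Let $s$ and $\tilde s$ be regular, and suppose $\phi_i=\tilde s_i/s_i$ is nondecreasing in $\lambda_i$. Then $\Omega_{jj}(\tilde s)\le\Omega_{jj}(s)$ and $b_j(\tilde s)\ge b_j(s)$.*

Proof: Let $\langle\cdot\rangle$ average over $i$ with weights proportional to $w_is_i$. By (1),

$$\frac{\Omega_{jj}(\tilde s)}{\Omega_{jj}(s)}=\frac{\langle\phi\,\tilde s/\lambda\rangle}{\langle\phi\rangle^2\langle s/\lambda\rangle},\qquad \frac{1+b_j(\tilde s)^2}{1+b_j(s)^2}=\frac{\langle\phi\,\tilde s\rangle}{\langle\phi\rangle^2\langle s\rangle}.$$

Chebyshev's inequality, used twice, gives $\langle\phi\tilde s/\lambda\rangle\le\langle\phi\rangle\langle\phi s/\lambda\rangle\le\langle\phi\rangle^2\langle s/\lambda\rangle$. Likewise $\langle\phi\tilde s\rangle\ge\langle\phi\rangle\langle\phi s\rangle\ge\langle\phi\rangle^2\langle s\rangle$. ■

### A.2 Rotations in a plane

**Lemma 5.** *Let $Y$ be a square-integrable positive semidefinite $2\times2$ random matrix whose law is invariant under orthogonal conjugation. For $\ell_1,\ell_2\ge0$, put $Q=Y(I_2+\mathrm{diag}(\ell_1,\ell_2)Y)^{-1}$ and $K=\mathrm E[Q_{11}Q_{22}+Q_{12}^2]$. Then*

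$$\mathrm EQ_{22}-\mathrm EQ_{11}=(\ell_1-\ell_2)K,\qquad K\ge \mathrm EQ_{11}\,\mathrm EQ_{22}.$$

Proof: We may assume $\delta=(\ell_1-\ell_2)/2\ge0$. Condition on the eigenvalues of $Y$, and let $q_1,q_2,q_{12}$ be the conditional means of $Q_{11}$, $Q_{22}$ and $Q_{11}Q_{22}+Q_{12}^2$. We claim that

$$q_2-q_1=2\delta q_1q_2,\qquad q_{12}=q_1q_2. \tag{3}$$

By continuity it suffices to take $Y$ invertible and $\delta>0$. For constants $s,r$ and a uniform angle $\theta$,

$$Q^{-1}=\begin{pmatrix}s+\delta+r\cos\theta&r\sin\theta\\ r\sin\theta&s-\delta-r\cos\theta\end{pmatrix}.$$

Its determinant is $\Delta=c-2\delta r\cos\theta>0$, where $c=s^2-\delta^2-r^2$. Put

$$J=\mathrm E_\theta\frac1\Delta=(c^2-4\delta^2r^2)^{-1/2},\qquad N=\mathrm E_\theta\frac{\delta+r\cos\theta}{\Delta}.$$

Then $q_1=sJ-N$, $q_2=sJ+N$ and $1+2\delta N=(c+2\delta^2)J$. Since $(c+2\delta^2)^2=J^{-2}+4\delta^2s^2$, squaring gives $N=\delta(s^2J^2-N^2)$. This is the first identity in (3).

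The derivative of $r\sin\theta/\Delta$ has mean zero, so $\mathrm E_\theta[r\cos\theta/\Delta]=2\delta\,\mathrm E_\theta Q_{12}^2$. Hence $N=\delta\,\mathrm E_\theta[\det Q+2Q_{12}^2]=\delta q_{12}$, which gives the second identity.

Taking expectations in (3) proves the equality in the lemma. Also $q_1=q_2/(1+2\delta q_2)$ increases with $q_2$, so $K=\mathrm E[q_1q_2]\ge\mathrm Eq_1\,\mathrm Eq_2$. ■

### A.3 Adding one Gaussian row

Let $A$ be a fixed positive definite matrix, $\lambda>0$, and $g$ a standard normal vector. Put $C=(A^{-1}+\lambda gg')^{-1}$ and $t=\mathrm{tr}\,C$, and define

$$\Phi_1=C,\qquad \Phi_2=tC+C^2,\qquad \Phi_3=(t^2+\mathrm{tr}\,C^2)C+2tC^2+4C^3. \tag{4}$$

**Lemma 6.** *For every vector $v$, $(v'\Phi_2v)^2\le(v'\Phi_1v)(v'\Phi_3v)$. Furthermore,*

$$\mathrm E[gg'(\Phi_m+\lambda\Phi_{m+1})]=\mathrm E\,\Phi_m,\qquad m=1,2, \tag{5}$$

$$\mathrm E[\Phi_1+\lambda\Phi_2]=(1+\lambda\mathrm Et)A, \tag{6}$$

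$$\mathrm E[\Phi_2+\lambda\Phi_3]=(1+\lambda\mathrm Et)\{(\mathrm{tr}A)A+A^2\}+2\lambda A\,\mathrm E[C^2]. \tag{7}$$

Proof: Let $a_m=v'C^mv$. Since $a_1a_3\ge a_2^2$,

$$(v'\Phi_1v)(v'\Phi_3v)\ge t^2a_1^2+2ta_1a_2+a_1a_3\ge(ta_1+a_2)^2 .$$

Write $\partial_c$ for the derivative with respect to the $c$-th entry of $g$. Then $\partial_cC=-\lambda(Ce_cg'C+Cge_c'C)$ and $\partial_ct=-2\lambda e_c'C^2g$. It follows that

$$\begin{aligned}
\textstyle\sum_c e_c'\,\partial_cC&=-\lambda g'(tC+C^2),\\
\textstyle\sum_c e_c'\,\partial_c(tC)&=-\lambda g'(t^2C+tC^2+2C^3),\\
\textstyle\sum_c e_c'\,\partial_c(C^2)&=-\lambda g'\{tC^2+(\mathrm{tr}\,C^2)C+2C^3\}.
\end{aligned}$$

Thus $\sum_ce_c'\partial_c\Phi_m=-\lambda g'\Phi_{m+1}$ for $m=1,2$. The matrix $C$ is bounded, so Gaussian integration by parts applies and gives (5).

Substituting $\lambda gg'=C^{-1}-A^{-1}$ in (5) yields

$$A^{-1}\mathrm E[\Phi_m+\lambda\Phi_{m+1}]=\mathrm E[C^{-1}(\Phi_m+\lambda\Phi_{m+1})-\lambda\Phi_m].$$

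For $m=1$ the integrand on the right is $(1+\lambda t)I$, which proves (6). For $m=2$ it is $\mathrm{tr}(\Phi_1+\lambda\Phi_2)I+\Phi_1+\lambda\Phi_2+2\lambda C^2$. Together with (6), this proves (7). ■

**Lemma 7.** *Let $\Psi=C-\lambda\{(g'Cg)C+Cgg'C\}$. Then $\mathrm E\Psi$ is positive definite, and for every fixed $v$,*

$$\mathrm E[v'\Phi_1v]\le\big(\mathrm E[v'\Psi v]\big)^{2/3}\big(\mathrm E[v'(\Phi_1+2\lambda\Phi_2+\lambda^2\Phi_3)v]\big)^{1/3}.$$

Proof: Replacing $A$ by $\lambda A$ and changing basis, we may assume that $\lambda=1$ and $A$ is diagonal. Sign symmetry makes $\mathrm E\Psi$ and each $\mathrm E\Phi_m$ diagonal. By Hölder's inequality it suffices to treat coordinate vectors, so take $v=e_1$. Define

$$a=A_{11},\qquad \tau=\mathrm{tr}A,\qquad S=1+g'Ag,\qquad \pi=\frac{ag_1^2}{S},\qquad u=\frac{g'A^2g}{S}.$$

From $C=A-Agg'A/S$ we obtain

$$t=\tau-u,\quad C_{11}=a(1-\pi),\quad (C^2)_{11}=a^2(1-2\pi)+a\pi u,\quad \Psi_{11}=\frac{a(1-2\pi)}{S}. \tag{8}$$

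Put $\phi_m=\mathrm E(\Phi_m)_{11}/a$ and $\psi=\mathrm E\Psi_{11}/a$.

*Step 1: relations between these moments.* Since $\partial_1(g_1/S)=(1-2\pi)/S$,

$$\psi=\mathrm E[g_1^2/S]>0,\qquad 1-\phi_1=\mathrm E\pi=a\psi. \tag{9}$$

Equations (6) and (7), and the bound $(\Phi_2)_{11}\ge2C_{11}^2$, give

$$\phi_1+\phi_2=1+\mathrm Et,\qquad \phi_2+\phi_3\ge(\tau+a)(\phi_1+\phi_2),\qquad \phi_2\ge2a\phi_1^2. \tag{10}$$

Written out with (8), the first relation in (10) reads

$$2\,\mathrm E[\pi(a-u)]=a-(1+\tau)(1-\phi_1). \tag{11}$$

*Step 2: a lower bound on $\psi$.* Let $g_0$ be an independent copy of $g$. Apply Lemma 5 to $Y=(g,g_0)'A(g,g_0)$ with $(\ell_1,\ell_2)=(1,0)$. Then $Q=(g,g_0)'C(g,g_0)$, so $\mathrm EQ_{11}=1-\mathrm E[1/S]$ and $\mathrm EQ_{22}=\mathrm Et$. The lemma gives

$$\mathrm E[1/S]\,(1+\mathrm Et)\ge1. \tag{12}$$

This holds for every $A$ in every dimension. We use it for $\tilde A=\mathrm{diag}(a,a,A)$, which replaces $g_1^2$ by a $\chi^2_3$ variable in $S$ and $u$. The $\chi_3^2$ density at $x$ is $x$ times the $\chi_1^2$ density, so $\mathrm E[1/\tilde S]=\psi$. Integration by parts and (11) give

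$$\mathrm E\tilde t=\tau+2a-\mathrm E[g_1^2u]=\mathrm Et+2a-2\,\mathrm E[\pi(a-u)]=\mathrm Et+a+(1+\tau)(1-\phi_1).$$

Inserting this in (12), and using (9) and (10),

$$\phi_1/\psi\le\phi_1+\phi_2+(1-\phi_1)(1+\tau). \tag{13}$$

*Step 3: conclusion.* Set

$$x=\frac{\phi_1}{\psi},\qquad y=\frac{\phi_1+\phi_2}{\phi_1},\qquad z=1+\tau+a,\qquad \omega=\frac{\phi_1+2\phi_2+\phi_3}{\phi_1}.$$

We must show that $x^2\le\omega$. Lemma 6 and the Cauchy-Schwarz inequality give $\phi_2^2\le\phi_1\phi_3$, so $\omega\ge y^2$. This settles the case $x\le y$.

Suppose $x>y$. By (13), $x-y\le(1-\phi_1)(z-y)$, and hence $z>y$. By (9) and (10), $2x(1-\phi_1)=2a\phi_1\le y$. Therefore

$$x^2-y^2\le2x(x-y)\le2x(1-\phi_1)(z-y)\le y(z-y).$$

Thus $x^2\le yz$, and $yz\le\omega$ by (10). ■

## B Proofs

Let $g_i'$ be the $i$-th row of $G$. For $\epsilon\ge0$, put $W=\epsilon I_k+\sum_i\lambda_ig_ig_i'$ and $Q=GW^{-1}G'$. For $i\ne l$, define

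$$h_i=\mathrm EQ_{ii},\qquad K_{il}=\mathrm E[Q_{ii}Q_{ll}+Q_{il}^2],\qquad L_{il}=h_i-\lambda_lK_{il}.$$

The matrix $\Lambda^{1/2}Q\Lambda^{1/2}$ has norm at most one, so these quantities are continuous at $\epsilon=0$. At that value $f_i=\lambda_ih_i$.

For $\epsilon>0$, the block of $Q$ indexed by $\{i,l\}$ has the form in Lemma 5, with

$$Y=(g_i,g_l)'(W-\lambda_ig_ig_i'-\lambda_lg_lg_l')^{-1}(g_i,g_l).$$

Hence, for all $\epsilon\ge0$,

$$h_l-h_i=(\lambda_i-\lambda_l)K_{il},\qquad K_{il}\ge h_ih_l>0. \tag{14}$$

It follows that, for every real $\gamma$,

$$h_i(\lambda_i+\gamma)-h_l(\lambda_l+\gamma)=(\lambda_i-\lambda_l)(L_{il}-\gamma K_{il}). \tag{15}$$

We take $\epsilon=0$ except in Appendix B.3.

### B.1 Proof of Lemma 1

Put $c_{il}=\lambda_i\lambda_l(K_{il}-h_ih_l)\ge0$. Since $\mathrm{tr}P=k$ and $\sum_lP_{il}^2=P_{ii}$,

$$\sum_{l\ne i}c_{il}=(k+1)f_i-2\,\mathrm EP_{ii}^2-f_i(k-f_i)\le f_i(1-f_i).$$

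From $\gamma_i=1/h_i-\lambda_i$ and (14),

$$1-(\lambda_l+\gamma_i)h_l=(\lambda_l-\lambda_i)(K_{il}-h_ih_l)/h_i .$$

Multiply by $\rho_l(\gamma_i)$ and sum over $l\ne i$. As $\rho_i(\gamma_i)=f_i$, this gives

$$\mathrm{df}(\gamma_i)-k=\frac1{f_i}\sum_{l\ne i}\frac{\lambda_l-\lambda_i}{\lambda_l+\gamma_i}\,c_{il}.$$

Each fraction in the sum lies between $-\lambda_i/\gamma_i=-f_i/(1-f_i)$ and $1$. The right-hand side therefore lies in $[-f_i,\,1-f_i]$. ■

### B.2 Proof of Lemma 2

By (14) and (15), $\gamma_{il}$ is well defined and

$$\gamma_{il}=\frac{L_{il}}{K_{il}}=\frac{h_i}{K_{il}}-\lambda_l\le\frac1{h_l}-\lambda_l=\gamma_l .$$

Symmetry gives $\gamma_{il}\le\gamma_i$, and Lemma 1 completes the proof. ■

### B.3 Proof of Lemma 3

Fix $\epsilon>0$, and define $\Phi_1,\Phi_2,\Phi_3$ by (4) with $C=W^{-1}$. We show that the single number

$$\gamma_*=\frac{\mathrm E\,\mathrm{tr}\,\Phi_1}{\mathrm E\,\mathrm{tr}\,\Phi_2}$$

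satisfies $\gamma(k+3)\le\gamma_*\le L_{il}/K_{il}$ whenever $\lambda_i>\lambda_l$.

For a given $i$, write $\mu_m=\mathrm E[g_i'\Phi_mg_i]$, so that $\mu_1=h_i$. Lemma 6 and the Cauchy-Schwarz inequality give $\mu_2^2\le\mu_1\mu_3$. Consequently

$$F_i(\lambda)=\frac{\mu_2+\lambda\mu_3}{\mu_1+\lambda\mu_2}$$

is nondecreasing on $[0,\infty)$. Apply (5) to $g_i$, conditionally on the other rows, and take traces. This gives

$$\mu_1+\lambda_i\mu_2=\mathrm E\,\mathrm{tr}\,\Phi_1,\qquad \mu_2+\lambda_i\mu_3=\mathrm E\,\mathrm{tr}\,\Phi_2, \tag{16}$$

so $F_i(\lambda_i)=1/\gamma_*$ for every $i$.

**Degrees of freedom at $\gamma_*$** Monotonicity of $F_i$ gives $\mu_3/\mu_2\ge1/\gamma_*$. By (16), $\mathrm E\,\mathrm{tr}\,\Phi_2\le(\gamma_*+\lambda_i)\mu_3$. Multiply by $\rho_i(\gamma_*)$ and sum over $i$:

$$\mathrm{df}(\gamma_*)\,\mathrm E\,\mathrm{tr}\,\Phi_2\le\mathrm E\sum_i\lambda_ig_i'\Phi_3g_i\le\mathrm E\,\mathrm{tr}(W\Phi_3).$$

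Since $\mathrm{tr}\,C^2\le t^2$,

$$\mathrm{tr}(W\Phi_3)=k(t^2+\mathrm{tr}\,C^2)+2t^2+4\,\mathrm{tr}\,C^2\le(k+3)\,\mathrm{tr}\,\Phi_2 .$$

Hence $\mathrm{df}(\gamma_*)\le k+3$, that is, $\gamma_*\ge\gamma(k+3)$.

**Comparison with a pair of eigenvalues** Let $\lambda_i>\lambda_l$. Condition on all rows except $g_l$, and apply Lemma 7 with

$$A=(W-\lambda_lg_lg_l')^{-1},\qquad \lambda=\lambda_l,\qquad g=g_l,\qquad v=g_i .$$

Here $v'\Psi v=Q_{ii}-\lambda_l(Q_{ll}Q_{ii}+Q_{il}^2)$, whose unconditional mean is $L_{il}$. Thus $L_{il}>0$. Averaging over the remaining rows with Hölder's inequality gives

$$\mu_1^3\le L_{il}^2\,T,\qquad T=\mu_1+2\lambda_l\mu_2+\lambda_l^2\mu_3 .$$

Also $(\mu_1+\lambda_l\mu_2)^2\le\mu_1T$, because $\mu_2^2\le\mu_1\mu_3$. Therefore

$$1+\lambda_l\frac{K_{il}}{L_{il}}=\frac{\mu_1}{L_{il}}\le\sqrt{\frac T{\mu_1}}\le\frac{T}{\mu_1+\lambda_l\mu_2}=1+\lambda_lF_i(\lambda_l)\le1+\frac{\lambda_l}{\gamma_*}.$$

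We conclude that $L_{il}\ge\gamma_*K_{il}\ge\gamma(k+3)K_{il}$. Letting $\epsilon\downarrow0$ gives $\gamma_{il}\ge\gamma(k+3)$. ■

### B.4 Proof of Theorem 1

All ridge filters are regular. For $\tilde\gamma>\gamma$, the ratio $\rho_i(\tilde\gamma)/\rho_i(\gamma)$ increases with $\lambda_i$, and so does $\lambda_i/\rho_i(\gamma)$. Lemma 4 gives the monotonicity in $d$.

The filter $f$ is also regular. Indeed, $f_i/\lambda_i=h_i$ is nonincreasing in $\lambda_i$ by (14), and $f_i$ is nondecreasing by (15) with $\gamma=0$ and Lemma 3.

Now $f_i/\rho_i(\gamma)=h_i(\lambda_i+\gamma)$. By (15) and Lemma 3, this is nondecreasing in $\lambda_i$ at $\gamma=\gamma(k+3)$. By (15) and Lemma 2, it is nonincreasing at $\gamma=\gamma(k-1)$ when $k\ge2$. When $k=1$, the corresponding ratio is $h_i$, which is again nonincreasing. Two applications of Lemma 4 give the four inequalities. ■

### B.5 Proof of Theorem 2

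Given $\Lambda$ and indices with $\lambda_i\ne\lambda_l$, choose $U$ with first row $(e_i+e_l)'/2$ and no zero row. This is possible for any $p>n$. By (1), $\Omega_{11}$ then depends only on the ratio of entries $i$ and $l$ of the filter, so

$$\Omega_{11}^{\mathrm{RLS}}(k)=\Omega_{11}^{\mathrm{RID}}\big(\mathrm{df}(\gamma_{il})\big).$$

For this design, the variance comparison in Lemma 4 is strict between distinct ridge filters. Hence $\Omega_{11}^{\mathrm{RID}}$ is strictly increasing on $[0,n]$, and it suffices to make $\mathrm{df}(\gamma_{il})$ approach $k-1$ or $k+3$.

**Part (i)** Take eigenvalues $\lambda_1>\lambda_2>1$ followed by $m\ge k$ ones. As $\lambda_1\to\infty$, we have $f_1\to1$ and $h_1\to0$, and $W^{-1}$ converges to the inverse of the remaining sum compressed to $g_1^\perp$. Thus $P_{22}\to\lambda_2/(\lambda_2+\nu)$, where $\nu$ is the ratio of independent $\chi^2_{m-k+2}$ and $\chi^2_{k-1}$ variables. It follows that

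$$\gamma_{12}\to\frac{\mathrm E[\nu/(\lambda_2+\nu)]}{\mathrm E[1/(\lambda_2+\nu)]}.$$

As $\lambda_2\to\infty$, this tends to $\mathrm E\nu=(m-k+2)/(k-3)$. The iterated limit of $\mathrm{df}(\gamma_{12})$ is therefore $2+m(k-3)/(m-1)$, which tends to $k-1$ as $m\to\infty$.

**Part (ii)** Take $k+3$ unit eigenvalues followed by $\lambda_i=2\eta$ and $\lambda_l=\eta$. Let $W_0$ be the contribution of the unit eigenvalues to $W$. Each diagonal entry of $W_0^{-1}$ is the reciprocal of a $\chi_4^2$ variable, so it has mean $1/2$ and infinite second moment. Hence $L_{il}\le h_i\le\mathrm E\,\mathrm{tr}\,W_0^{-1}=k/2$, while Fatou's lemma gives

$$\liminf_{\eta\downarrow0}K_{il}\ge\mathrm E\big[(\mathrm{tr}\,W_0^{-1})^2\big]=\infty .$$

So $\gamma_{il}\to0$, and $\mathrm{df}(\gamma_{il})\ge(k+3)/(1+\gamma_{il})$ eventually exceeds $k+3-\delta$. ■

### B.6 Proof of Corollary 1

Parts (i) and (ii) follow from Theorem 1, since $\Omega_{jj}^{\mathrm{RID}}(d)=\Omega_{jj}^{\mathrm{MPI}}$ for $d\ge n$ and $k+3\le k'-1$.

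For part (iii), the derivative of $\rho_i$ with respect to $\log\gamma$ is $-\rho_i(1-\rho_i)$. By (1), the corresponding derivative of $\log\mathrm{se}_j^{\mathrm{RID}}$ is a difference of two weighted averages of the $\rho_i$. Its absolute value is therefore at most

$$\rho_1-\rho_n=(\kappa-1)\rho_n(1-\rho_1)\le\frac{\kappa-1}{n}\sum_i\rho_i(1-\rho_i).$$

The last sum is the absolute derivative of $\mathrm{df}$ with respect to $\log\gamma$. Hence $\log\mathrm{se}_j^{\mathrm{RID}}(d)$ is Lipschitz in $d\ge0$ with constant $(\kappa-1)/n$, and Theorem 1 gives the claim. ■
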